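# Mechanisms for a No-Regret Agent: A Proof by Markov's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a principal and an agent interact repeatedly, a calibrated forecast can take the place of a common prior. Camara, Hartline, and Johnsen (2020) established this through three bounds on the principal's regret against an agent with low counterfactual internal regret. We derive all three from one short argument, for the same mechanisms and under the same assumptions. The original proof studies how robust payoffs deteriorate as the agent's mistakes grow. We avoid that question: by Markov's inequality, the periods with large mistakes are few enough to discard, and in the remaining periods the definition of a robust policy applies directly.

## 1 Introduction

The best mechanism usually depends on what its participants believe about the world. Economic models tend to settle the matter with a common prior. Camara, Hartline, and Johnsen (2020), henceforth CHJ, showed that repeated interaction offers an alternative. Their principal forecasts the next state and chooses the policy that would be robustly optimal if the forecast were the prior. If the agent has low regret, he does well on every sequence of states.

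This paper gives a simpler proof of their guarantees.

**Running Example.** Take the drug approval game that CHJ adapt from Kamenica and Gentzkow (2011). A third of drugs are good, and a regulator earns 1 for each correct decision. A company's trial passes every good drug, and passes a bad drug with probability $(1-3g)/2$. Following the trial earns the regulator $2/3+g$, while any other response earns at most $2/3$.

Suppose history can be cut into blocks, in each of which a third of drugs are good and the regulator's response is fixed. If her average regret is $\epsilon$, the blocks where she does not follow the trial cover at most an $\epsilon/g$ fraction of periods. The company can write those blocks off.

**Discarding Mistakes.** The general proof works the same way. We cut history into blocks on which the policy is constant, and compare each block with the stage game whose prior is the block's *average forecast*. A robust policy tolerates mistakes up to a chosen size $\bar\epsilon$. Markov's inequality bounds the weight of the blocks where the mistake is larger, and it is the only source of the factor $1/\bar\epsilon$ in the bounds.

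CHJ instead prove that worst-case and best-case payoffs are convex and concave in the agent's tolerance, and deduce sensitivity bounds. These support three lemmas on misspecified priors and six lemmas on payoffs. The payoff lemmas give three auxiliary theorems, whose proofs are then modified to give the main ones. Discarding blocks removes the need for the sensitivity bounds. Working at the average forecast removes the need to evaluate a robust policy under the wrong prior. What remains is one reduction (lemma 1) and one bound on forecasting and rounding error (lemma 2).

**Main Results.** Theorems 1, 2, and 3 below are CHJ's theorems of the same numbers. Each bounds the principal's expected regret by

$$
\underbrace{O(\bar\epsilon)}_{\text{robustness}}+\text{cost of the agent's information}+\frac1{\bar\epsilon}\big(\text{agent's regret}+\text{miscalibration}+\text{discretization}\big).
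$$

The cost of information is zero for an informed principal and small for an uninformed agent. For an informed agent, it is the cost of informational robustness. Our dependence on the mesh $\delta$ of the forecast grid is $O(\delta)$, which slightly improves the original $O(\delta^{1/2})$.

**Additional Related Work.** The model, the mechanisms, and the empirical information structures are due to CHJ. They also average forecasts, in the last stage of their proof. The closest later work is Collina, Roth, and Shao (2024), who obtain polynomial dependence on the number of states using different mechanisms and behavioral assumptions. We know of no proof of the three theorems other than CHJ's.

Using regret to limit the frequency of costly mistakes is an established idea. Deng, Schneider, and Sivan (2019) use it under complete information, and it underlies the stable policies of Collina et al. With a common prior, Lin and Chen (2025) use it to compare randomized and deterministic approximate best responses. Our contribution is to apply it to whole blocks, which replaces the sensitivity analysis in all three theorems without assuming any gap in the agent's payoffs. The route from internal regret to calibration goes back to Foster and Vohra (1998).

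**Organization.** Sections 2–4 set up the model. Section 5 states the two lemmas, sections 6–8 state the theorems, and section 9 concludes. Appendix A treats the forecasts, and appendix B contains the remaining proofs.

## 2 Stage Game

The principal (he) picks a policy $p\in\mathcal P$, and the agent (she) picks a response $r\in\mathcal R$. In state $y\in\mathcal Y$, she receives $U(r,p,y)\in[0,1]$ and he receives $V(r,p,y)\in[0,1]$. Each assumption below is labeled with its number in CHJ.

**Assumption 1 (Regularity; CHJ 1).** The set $\mathcal Y$ is finite, and $\mathcal P,\mathcal R$ are compact metric spaces. Both utilities are $K$-Lipschitz in $r$ and in $p$.

Let $\mathcal F$ be the set of distributions on $\mathcal Y$, with the $\ell_1$ metric. For each $\mathcal X\in\{\mathcal P,\mathcal R,\mathcal F\}$, fix a finite partition into cells of diameter at most $\delta_{\mathcal X}$. Let $\mathcal C_{\mathcal X}$ contain one representative per cell, and write $[x]$ for the representative of $x$. Put $N=|\mathcal C_{\mathcal F}|$.

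An *information structure* $\gamma$ assigns to each state a distribution over a finite set of signals. In the game $(\pi,\gamma,p)$, the state is drawn from $\pi$, the agent observes a signal drawn from $\gamma$, and the policy is $p$. Her *strategy* maps signals to distributions over responses. Its *shortfall* is her optimal expected payoff minus her expected payoff from that strategy.

**Definition 1 (Stage Game Values).** Let $\alpha_p(\pi,\gamma,s)$ and $\beta_p(\pi,\gamma,s)$ be the principal's lowest and highest expected payoffs over strategies with shortfall at most $s$. We omit $\gamma$ when the signal is constant. Let $\phi_p(\pi,\gamma)$ be the agent's optimal payoff with the signal minus her optimal payoff without it.

**Definition 2 (Robustness).** Fix selections

$$
p^*(\pi,s)\in\arg\max_p\alpha_p(\pi,s),\qquad p^\dagger(\pi,s)\in\arg\max_p\inf_\gamma\alpha_p(\pi,\gamma,s).
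$$

The costs of robustness and of informational robustness are

$$
\Delta(\pi,s)=\sup_p\beta_p(\pi,s)-\sup_p\alpha_p(\pi,s),\qquad
\nabla(\pi,s)=\sup_{p,\gamma}\beta_p(\pi,\gamma,s)-\sup_p\inf_\gamma\alpha_p(\pi,\gamma,s).
$$

CHJ state their restrictions on the stage game in $O(\cdot)$ notation. We write $C$ for a uniform bound on the implied constants.

**Assumption 2 (Linear Cost; CHJ 2 and 5).** For all $\pi$ and $s>0$:

- (a) $\Delta(\pi,s)\le Cs$.
- (b) $\nabla(\pi,s)\le\nabla(\pi,0)+Cs$.

The only continuity we need is immediate from assumption 1. Fix $\gamma$ and a strategy. Replacing $(\pi,p)$ by $(\pi',p')$ moves either player's expected payoff by at most

$$
\|\pi-\pi'\|_1+K\,d(p,p').\tag{1}
$$

Hence the strategy's shortfall and the value $\phi$ each move by at most twice this amount.

## 3 Repeated Game

Fix an arbitrary sequence $y_1,\dots,y_T$, with $y_t$ revealed after period $t$. The agent's *learner* draws a response given the current policy and the past states, policies, and responses.

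We follow the learner through several *runs*. The actual run $(p_t,r_t)$ takes place under the principal's mechanism. For each $p$ in a finite set $\mathcal P_0\subseteq\mathcal P$, a counterfactual run $(p,r^p_t)$ takes place under the constant policy $p$.

**Definition 3 (Principal's Regret).** Let $\mu_t$ and $\mu^p_t$ be the distributions from which $r_t$ and $r^p_t$ are drawn. Then

$$
\mathrm{PR}=\max_{p\in\mathcal P_0}\frac1T\sum_t\Big(\mathbb E_{r\sim\mu^p_t}V(r,p,y_t)-\mathbb E_{r\sim\mu_t}V(r,p_t,y_t)\Big).
$$

CHJ's three mechanisms share one form.

**Definition 4 (Forecast Mechanism).** Fix a rule $\psi:\mathcal F\to\mathcal P$. In period $t$, the principal observes a context $c_t$ from a set of size $M$. He draws a forecast $\pi_t\in\mathcal C_{\mathcal F}$ using the algorithm of Blum and Mansour (2007) with quadratic loss, keeping a separate copy for each context (see appendix A). He then plays $p_t=[\psi(\pi_t)]$.

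**Assumption 3 (Betweenness; CHJ 4 and 8).** For all $\pi,\pi'$ and $\lambda\in[0,1]$, the mechanism's rule satisfies

$$
d\big(\psi(\pi),\psi(\lambda\pi+(1-\lambda)\pi')\big)\le C\,d\big(\psi(\pi),\psi(\pi')\big).
$$

The rule will be $p^*(\cdot,\bar\epsilon)$ or $p^\dagger(\cdot,\bar\epsilon)$ for a parameter $\bar\epsilon>0$. We take $\bar\epsilon\le1$, since otherwise the theorems follow from $\mathrm{PR}\le1$.

## 4 Behavioral Assumptions

The agent's *information* lists the actual policy and her rounded response in every run:

$$
I_t=\big(p_t,[r_t],([r^p_t])_{p\in\mathcal P_0}\big).
$$

**Definition 5 (Agent's Regret).** The *counterfactual internal regret* of a run $(\tilde p_t,\tilde r_t)$ is

$$
\mathrm{CIR}=\max_h\frac1T\sum_t\big(U(h(I_t),\tilde p_t,y_t)-U(\tilde r_t,\tilde p_t,y_t)\big),
$$

where $h$ ranges over maps into $\mathcal R$. Its *external regret* $\mathrm{ER}$ is the same expression with $h([\tilde p_t])$ in place of $h(I_t)$.

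**Assumption 4 (Bounded CIR; CHJ 3).** Every run has $\mathrm{CIR}\le\epsilon$, where $\epsilon\ge0$.

## 5 Reduction to the Stage Game

Partition the periods into *blocks*, using the level sets of $I_t$ in section 6 and the level sets of $p_t$ in sections 7 and 8. In each case:

- $p_t$ takes a single value $p_B$ on each block $B$;
- $I_t$ determines the block containing $t$;
- $(c_t,\pi_t)$ also determines that block.

Give block $B$ the weight $w_B=|B|/T$. Let $\hat\pi_B$ be its empirical distribution of states, let $\pi_B$ be its average forecast, and put $q_B=\psi(\pi_B)$.

Let $\gamma_B$ assign to state $y$ the empirical distribution of $I_t$ over the periods $t\in B$ with $y_t=y$. If there are no such periods, it sends any fixed value that $I_t$ takes on $B$. Thus $\hat\pi_B$ and $\gamma_B$ generate the empirical distribution of $(y_t,I_t)$ on $B$.

The *error* of a block, and its average, are

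$$
\eta_B=\|\pi_B-\hat\pi_B\|_1+K\,d(p_B,q_B)+K\delta_{\mathcal R},\qquad\eta=\sum_Bw_B\eta_B.
$$

The *gap* compares the best case under an alternative policy with the worst case under $q_B$:

$$
G_B(p)=\beta_p(\pi_B,\gamma_B,\bar\epsilon)-\alpha_{q_B}(\pi_B,\gamma_B,\bar\epsilon),\qquad G=\max_{p\in\mathcal P_0}\sum_Bw_BG_B(p).
$$

**Lemma 1.** *Under assumptions 1 and 4,*

$$
\mathbb E[\mathrm{PR}]\le\mathbb E[G]+\frac{2\epsilon+6\,\mathbb E[\eta]}{\bar\epsilon}+\sqrt{\frac{2\log|\mathcal P_0|}{T}}.
$$

**Lemma 2.** *Under assumptions 1 and 3, with $\kappa=(1+2C)^{\lceil\log_2|\mathcal Y|\rceil}$,*

$$
\mathbb E[\eta]\le O\!\left(\sqrt{|\mathcal Y|N}\,\Big(\frac{M\log N}{T}\Big)^{1/4}\right)+\sqrt{|\mathcal Y|}\,\delta_{\mathcal F}+K\kappa\,\delta_{\mathcal P}+K\delta_{\mathcal R}.
$$

To state the theorems, abbreviate

$$
\mathcal E(M)=\underbrace{O(\epsilon)}_{\text{agent's regret}}+\underbrace{\tilde O\Big(T^{-1/4}\sqrt{|\mathcal Y|\,N\,M^{1/2}}\Big)}_{\text{miscalibration}}+\underbrace{O(\delta_{\mathcal F}+\delta_{\mathcal R}+\delta_{\mathcal P})}_{\text{discretization}}.
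$$

Constants depend on $K$ and $C$. As in CHJ, the discretization constants may also depend on $|\mathcal Y|$. The tilde hides logarithms of $N$ and $|\mathcal P_0|$. Since $\bar\epsilon\le1$, the two lemmas give

$$
G\le X+O(\epsilon+\eta)\quad\Longrightarrow\quad\mathbb E[\mathrm{PR}]\le\mathbb E[X]+\mathcal E(M)/\bar\epsilon.\tag{2}
$$

Each theorem therefore needs only a bound on $G$.

## 6 Mechanism for an Informed Principal

Suppose an *information oracle* tells the principal the value $\Omega_t(p)$ that $I_t$ will take if he plays $p$ in period $t$.

**Mechanism 1.** Use the rule $\psi=p^*(\cdot,\bar\epsilon)$ and the context $c_t=(\Omega_t(p))_{p\in\mathcal C_{\mathcal P}}$.

A context specifies one rounded response per candidate policy and one per counterfactual run, so $M=|\mathcal C_{\mathcal R}|^{|\mathcal C_{\mathcal P}|+|\mathcal P_0|}$. The pair $(c_t,\pi_t)$ determines $I_t=\Omega_t(p_t)$, so the level sets of $I_t$ can serve as blocks. Within such a block, the agent has no private information.

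**Theorem 1.** *Under assumptions 1, 2(a), 3, and 4, mechanism 1 satisfies*

$$
\mathbb E[\mathrm{PR}]\le O(\bar\epsilon)+\mathcal E\big(|\mathcal C_{\mathcal R}|^{|\mathcal C_{\mathcal P}|+|\mathcal P_0|}\big)/\bar\epsilon.
$$

## 7 Mechanism for an Uninformed Agent

**Mechanism 2.** Use the rule $\psi=p^*(\cdot,\bar\epsilon)$ and a single context.

Without the oracle, information can vary within a block. The next assumption implies that this variation is worth little to the agent. The one after it says that such variation also matters little to the principal.

**Assumption 5 (Lower-Bounded ER; CHJ 6).** Every run has $\mathrm{ER}\ge-\tilde\epsilon$, where $\tilde\epsilon\ge0$.

**Assumption 6 (Alignment; CHJ 7).** For all $\pi,\gamma,p$ and $s>0$, with $q=p^*(\pi,s)$,

$$
\alpha_q(\pi,\gamma,s)\ge\alpha_q(\pi,s)-C\big(\phi_q(\pi,\gamma)+s\big),\qquad
\beta_p(\pi,\gamma,s)\le\sup_{p'}\beta_{p'}(\pi,s)+C\big(\phi_p(\pi,\gamma)+s\big).
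$$

**Theorem 2.** *Under assumptions 1, 2(a), and 3–6, mechanism 2 satisfies*

$$
\mathbb E[\mathrm{PR}]\le O(\bar\epsilon)+O(\tilde\epsilon)+\mathcal E(1)/\bar\epsilon.
$$

## 8 Mechanism for an Informed Agent

If the agent's information is unrestricted, the principal can protect himself against every information structure at once.

**Mechanism 3.** Use the rule $\psi=p^\dagger(\cdot,\bar\epsilon)$ and a single context.

**Theorem 3.** *Under assumptions 1, 2(b), 3, and 4, mechanism 3 satisfies*

$$
\mathbb E[\mathrm{PR}]\le\mathbb E\Big[\sum_Bw_B\nabla(\hat\pi_B,0)\Big]+O(\bar\epsilon)+\mathcal E(1)/\bar\epsilon.
$$

**Remark.** The blocks here are CHJ's policy contexts. They depend on the mechanism's random draws, so we write out the expectation that CHJ leave implicit in the first term.

## 9 Conclusion

All three guarantees come from one fact: on most blocks, the agent's rounded behavior is a feasible strategy in the programs that define $\alpha$ and $\beta$.

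That strategy is pure, and the proof never mixes strategies. The theorems therefore also hold if $\alpha$ and $\beta$ are defined using only pure strategies, provided the robust policies exist. CHJ's sensitivity bound, $\alpha_p(\pi,s+s')\ge\alpha_p(\pi,s)-s'/s$, is false in that variant. If two responses give $(U,V)=(1,1)$ and $(1/2,0)$, then $\alpha$ falls from 1 to 0 at $s=1/2$.

**Further Work.** Assumption 3 is used only to keep $q_B$ near $p_B$. It would be interesting to know whether another mechanism can avoid it without a stronger behavioral assumption.

## References

Blum, A. and Y. Mansour (2007). From external to internal regret. *Journal of Machine Learning Research* 8, 1307–1324.

Camara, M., J. Hartline, and A. Johnsen (2020). Mechanisms for a no-regret agent: Beyond the common prior. *FOCS*. arXiv:2009.05518.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

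Collina, N., A. Roth, and H. Shao (2024). Efficient prior-free mechanisms for no-regret agents. *EC*. arXiv:2311.07754.

Deng, Y., J. Schneider, and B. Sivan (2019). Strategizing against no-regret learners. *NeurIPS*.

Foster, D. and R. Vohra (1998). Asymptotic calibration. *Biometrika* 85, 379–390.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101, 2590–2615.

Lin, T. and Y. Chen (2025). Generalized principal-agent problem with a learning agent. *ICLR*. arXiv:2402.09721.

## A Calibrated Forecasting

Let $e_y$ be the point mass at $y$. The loss of forecast $f$ in period $t$ is $\ell_t(f)=\|f-e_{y_t}\|_2^2\in[0,2]$, which is one minus the quadratic score. We use two standard facts.

**Swap regret.** Run the Blum–Mansour algorithm on $N$ actions, with time-varying exponential weights as its subroutine. For any losses in $[0,2]$, any $n$, and any map $h$ from actions to actions, its distributions $x_t$ satisfy

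$$
\sum_{t\le n}\sum_fx_t(f)\big(\ell_t(f)-\ell_t(h(f))\big)\le O\big(N\sqrt{n\log N}\big).\tag{3}
$$

See Blum and Mansour (2007, theorem 5) and Cesa-Bianchi and Lugosi (2006, theorem 2.3). CHJ rely on the same guarantee.

**Maximal inequality.** If each of $X_1,\dots,X_k$ is a sum of $T$ martingale differences of absolute value at most $b$, then

$$
\mathbb E\max_jX_j\le b\sqrt{2T\log k}.\tag{4}
$$

See Cesa-Bianchi and Lugosi (2006, appendix A).

**Proof of lemma 2.** We bound the forecast and policy terms of $\eta$ in turn.

*Forecasts.* Define the realized swap regret

$$
\rho=\max_h\frac1T\sum_t\big(\ell_t(\pi_t)-\ell_t(h(c_t,\pi_t))\big),
$$

where $h$ ranges over the $N^{MN}$ maps into $\mathcal C_{\mathcal F}$. Split each summand into its conditional mean, taken just before $\pi_t$ is drawn, and a martingale difference of absolute value at most 4. Applying (3) in each context and then Cauchy–Schwarz, the means sum to at most $O(N\sqrt{MT\log N})$ for every $h$. By (4), the differences contribute at most $4\sqrt{2TMN\log N}$ in expectation. Hence

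$$
\mathbb E[\rho]=O\big(N\sqrt{M\log N/T}\big).
$$

Let $m_t$ be the empirical distribution of states over the periods that share the pair $(c_t,\pi_t)$. Take $h(c_t,\pi_t)=[m_t]$. The bias–variance identity within each such class of periods gives

$$
\rho\ge\frac1T\sum_t\big(\|\pi_t-m_t\|_2^2-\|[m_t]-m_t\|_2^2\big)\ge\frac1T\sum_t\|\pi_t-m_t\|_2^2-\delta_{\mathcal F}^2.
$$

Each block is a union of these classes, so $\pi_B-\hat\pi_B$ is the average of $\pi_t-m_t$ over $B$. By the triangle inequality and Cauchy–Schwarz,

$$
\sum_Bw_B\|\pi_B-\hat\pi_B\|_1\le\frac1T\sum_t\|\pi_t-m_t\|_1\le\sqrt{|\mathcal Y|(\rho+\delta_{\mathcal F}^2)}.
$$

Jensen's inequality now gives the first two terms of the lemma.

*Policies.* Suppose $\psi$ sends two distributions to within distance $D$ of $p_B$. Their images are at most $2D$ apart, so by assumption 3 it sends any mixture of them to within $(1+2C)D$ of $p_B$. Every forecast made in $B$ is sent to within $\delta_{\mathcal P}$ of $p_B$. By Carathéodory's theorem, $\pi_B$ is a mixture of at most $|\mathcal Y|$ of those forecasts, and so can be formed in $\lceil\log_2|\mathcal Y|\rceil$ rounds of pairwise mixing. Thus $d(p_B,q_B)\le\kappa\delta_{\mathcal P}$. ∎

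## B Omitted Proofs

### B.1 Proof of Lemma 1

Fix all random draws, and consider one run $(\tilde p_t,\tilde r_t)$. Associate with block $B$ the game $(\pi_B,\gamma_B,q_B)$ if this is the actual run, and the game $(\pi_B,\gamma_B,p)$ if it is the counterfactual run of $p$. Let $\mu$ be the pure strategy that reads $[\tilde r_t]$ off the signal $I_t$.

Recall that $\hat\pi_B$ and $\gamma_B$ generate the empirical distribution of $(y_t,I_t)$ on $B$. For $W\in\{U,V\}$, the bound (1) therefore gives the following.

1. For every pure strategy $h$, the block average of $W(h(I_t),\tilde p_t,y_t)$ is within $\eta_B-K\delta_{\mathcal R}$ of the expectation of $W$ under $h$ in the block's game.
2. The block average of $W(\tilde r_t,\tilde p_t,y_t)$ is within $\eta_B$ of the expectation of $W$ under $\mu$ in that game. This follows by taking $h=\mu$ and undoing the rounding.

Let $s_B\ge0$ be the shortfall of $\mu$ in the block's game, and let $h_B$ be a pure optimal strategy there. Since $I_t$ determines the block, the strategies $h_B$ combine into a single map of $I_t$. Using this map in the definition of CIR gives

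$$
\epsilon\ge\sum_Bw_B(s_B-2\eta_B).
$$

By Markov's inequality, the blocks with $s_B>\bar\epsilon$ have total weight at most $(\epsilon+2\eta)/\bar\epsilon$.

On every other block, the principal's payoff under $\mu$ lies between $\alpha$ and $\beta$, by their definition. On a discarded block it misses that interval by at most 1. Applying item 2 to the actual run and to each counterfactual run,

$$
\frac1T\sum_tV(r_t,p_t,y_t)\ge\sum_Bw_B\,\alpha_{q_B}(\pi_B,\gamma_B,\bar\epsilon)-\eta-\frac{\epsilon+2\eta}{\bar\epsilon},
$$

$$
\frac1T\sum_tV(r^p_t,p,y_t)\le\sum_Bw_B\,\beta_p(\pi_B,\gamma_B,\bar\epsilon)+\eta+\frac{\epsilon+2\eta}{\bar\epsilon}.
$$

Subtract and use $\bar\epsilon\le1$. The principal's regret in realized payoffs is at most $G+(2\epsilon+6\eta)/\bar\epsilon$.

Definition 3 replaces each realized payoff by its conditional mean. This changes each run's total by a sum of $T$ martingale differences of absolute value at most 1. For the actual run, the sum has mean zero. For the counterfactual runs, (4) bounds the expected maximum by $\sqrt{2T\log|\mathcal P_0|}$. Dividing by $T$ completes the proof. ∎

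### B.2 Proof of Theorem 1

Since $I_t$ is constant on each block, $\gamma_B$ sends a constant signal. As $q_B=p^*(\pi_B,\bar\epsilon)$, we have $G_B(p)\le\Delta(\pi_B,\bar\epsilon)\le C\bar\epsilon$. Apply (2). ∎

### B.3 Proof of Theorem 2

Assumptions 6 and 2(a) give

$$
G_B(p)\le3C\bar\epsilon+C\phi_{q_B}(\pi_B,\gamma_B)+C\phi_p(\pi_B,\gamma_B).
$$

By (1), replacing $\pi_B$ with $\hat\pi_B$ and $q_B$ with $p_B$ changes each $\phi$ by at most $2\eta_B$.

Consider any run, with policy $\tilde p_B$ on block $B$. The sum $\sum_Bw_B\phi_{\tilde p_B}(\hat\pi_B,\gamma_B)$ is the agent's average payoff from the best map of $I_t$, minus that from the best map of the block. The first is the benchmark in CIR. The second is at least the benchmark in ER, because the block determines the policy. The sum is therefore at most $\mathrm{CIR}-\mathrm{ER}\le\epsilon+\tilde\epsilon$.

Hence $G\le3C\bar\epsilon+2C(\epsilon+\tilde\epsilon+2\eta)$. Apply (2). ∎

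### B.4 Proof of Theorem 3

As $q_B=p^\dagger(\pi_B,\bar\epsilon)$, we have $G_B(p)\le\nabla(\pi_B,\bar\epsilon)$.

Fix any policy and information structure. By (1), a strategy with shortfall at most $\bar\epsilon$ under $\pi_B$ has shortfall at most $\bar\epsilon+2\eta_B$ under $\hat\pi_B$, and the principal's payoff from it moves by at most $\eta_B$. Together with assumption 2(b), this gives

$$
\nabla(\pi_B,\bar\epsilon)\le\nabla(\hat\pi_B,\bar\epsilon+2\eta_B)+2\eta_B\le\nabla(\hat\pi_B,0)+C\bar\epsilon+(2C+2)\eta_B.
$$

Average over blocks and apply (2). ∎
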